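# Can anything beat conditional imputation to predict with missing values?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which imputation should precede a regression when samples are limited? With infinite data almost every imputation is optimal, and the discontinuities created by conditional imputation have motivated learning both steps jointly. We give a finite-sample answer in high dimension $d$, for regression functions drawn from a rotation-invariant prior. The covariates are bounded but have an arbitrary joint law. Entries go missing independently, with probabilities that may depend on their own values.

Impute by the conditional mean, record the residual variance of each row, then regress. We prove that this follows the learning curve of the best possible procedure, with an average gap of $O(d^{-1/4}\log d)$ over any number of samples. For Gaussian process priors, the second step is kernel ridge regression. An imperfect imputer loses at most a constant times its squared error, and for kernel methods a loss of this order cannot be avoided. Finally, when the covariate law is unknown and values are missing completely at random, the imputation can be learned without labels: on average over the missing rate, joint learning saves at most a dimension-free factor in sample size.

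## 1 Introduction

Predictors for incomplete data are usually built by filling in the missing entries and then fitting a regression. Le Morvan et al. [2021], extending Josse et al. [2019], proved that this is Bayes consistent for almost every imputation. Consistency therefore cannot tell imputations apart. The same work shows that imputing by the conditional expectation generally makes the optimal regression function discontinuous, and it recommends optimizing the two steps jointly. Yet in its experiments, a continuous regression on conditional imputations is nearly optimal. It leaves the finite-sample theory open.

Finite-sample results are now available for linear models [Chandrasekher et al., 2020, Ayme et al., 2022, 2023] and logistic models [Verchand and Montanari, 2024, Choudhury et al., 2026]. Nonparametric rates are known under structural assumptions on how the Bayes predictor varies across missing-value patterns [Sell et al., 2024, Ma et al., 2025]. Le Morvan and Varoquaux [2024] measure empirically how imputation accuracy affects prediction. Closest to our question, Verchand and Montanari [2024] relate missingness to additive Gaussian noise, for i.i.d. entries and a sample size proportional to the dimension. They observe numerically that regularized logistic regression on mean-imputed data approaches a conjectured Bayes error. To our knowledge, no result compares a two-step procedure with the best of all procedures for nonlinear responses and general dependent covariates.

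We make this comparison, on average over a regression function with no preferred direction. Our results are the following.

- **The Bayes predictor has a simple form.** For every law of bounded covariates, it is close to a Gaussian smoothing of the regression function, evaluated at the conditional imputation. One number per row replaces the $2^d$ patterns (Theorem 3.3).
- **Conditional imputation followed by regression is nearly optimal among all procedures,** uniformly in the sample size. With another imputer, the loss is controlled by its squared error (Theorem 4.1).
- **For kernel methods, other imputations pay a matching price.** This includes mean imputation and random draws from the true conditional law (Proposition 4.2).
- **Labels are not needed to learn the imputation,** up to a dimension-free factor in the sample size (Theorem 5.1).

## 2 Problem setting

**Notations.** The covariates are $X\in[-1,1]^d$, with $d\ge2$. The mask $M\in\{0,1\}^d$ has $M_j=1$ when entry $j$ is missing, and $\widetilde X$ is $X$ with these entries replaced by $\mathtt{NA}$. We write $|\cdot|$ for the Euclidean norm, and normalize
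$$\langle x,x'\rangle=x^\top x'/d,\qquad \|x\|^2=\langle x,x\rangle .$$
The conditional imputation and its residual variance are
$$\mu=\mathbb E[X\mid\widetilde X],\qquad \sigma^2=\mathbb E\big[\|X-\mu\|^2\mid\widetilde X\big].$$
Throughout, $G$ and $G'$ are independent standard Gaussian vectors of $\mathbb R^d$. The smoothing of a function $f$ at scale $s\ge0$ is
$$f_s(z)=\mathbb E_G\,f(z+sG).$$

**Assumptions.** The response is $Y=f(X)+\tau\xi$, with $\tau>0$ and independent noise $\xi\sim\mathcal N(0,1)$. The regression function $f$ is a random continuous function on $\mathbb R^d$, drawn once, independently of covariates, masks and noise. Nothing more is assumed on the law of $X$.

**(M)** *Self-masking.* Given $X$, the $M_j$ are independent, and $P(M_j=1\mid X)=\pi_j(X_j)\le1-\delta$ for some $\delta>0$.

**(F)** *Isotropy.* For every orthogonal matrix $O$, $f\circ O$ has the law of $f$. Moreover $\mathbb Ef(0)^2\le1$ and
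$$\gamma(x,x'):=\mathbb E\big(f(x)-f(x')\big)^2\le L^2\|x-x'\|^2 .$$

The functions $\pi_j$ are otherwise arbitrary, so the data may be Missing Not At Random (MNAR). We call $\pi_j\equiv1-\rho$ Missing Completely At Random (MCAR) with observation rate $\rho$.

Assumption (F) lets $f$ vary by order one across the cube. Up to normalization, it covers:

- ridge functions $g(\beta^\top x/\sqrt d)$, with $g$ Lipschitz and $\beta$ standard Gaussian, and their multi-index versions;
- neural networks of fixed depth and any width, with Lipschitz activations and centered Gaussian weights of variance 1/fan-in;
- Gaussian processes such as the one with kernel $\exp(-\|x-x'\|^2/2\ell^2)$.

In Sections 4 and 5 we also require $f$ to be either **bounded** ($|f|\le1$) or **Gaussian** (a centered Gaussian process). Unless stated otherwise, $C$ denotes constants that depend only on $L$ and $\tau$.

### 2.1 Learning from finitely many samples

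The Bayes predictor is $\tilde f(\widetilde X)=\mathbb E[f(X)\mid\widetilde X,f]$. It requires knowing $f$. The risk of a prediction $\hat Y$ is $\mathcal R=\mathbb E(Y-\hat Y)^2$, where the expectation includes $f$ and the training data. We write $\mathcal R^\star$ for the risk of $\tilde f$.

**Definition 1 (Optimal learning curve).** $\mathcal R^{\rm opt}_n$ is the smallest risk of any measurable function of $n$ i.i.d. training pairs $(\widetilde X_i,Y_i)$ and of the test input $\widetilde X$.

The procedures in this minimum may know the prior, the law of $X$ and the mechanism. They include jointly trained networks, pattern-by-pattern models and multiple imputation.

## 3 One extra number removes the discontinuities

Let $X'$ be a copy of $X$, independent of it given $\widetilde X$. The quantity
$$\omega=\mathbb E\operatorname{Var}\big(\|X\|^2\mid\widetilde X\big)+\mathbb E\operatorname{Var}\big(\langle X,X'\rangle\mid\widetilde X\big)$$
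is small when the uncertainty on the missing values is spread over many directions.

An *imputer* is a pair of functions $z(\widetilde X)\in[-1,1]^d$ and $s(\widetilde X)\in[0,1]$. Its error is
$$e=\mathbb E\|z-\mu\|^2+\mathbb E(s-\sigma)^2 .$$
The first term equals $\mathbb E\|z-X\|^2-\mathbb E\|\mu-X\|^2$, the excess mean squared error of the imputation.

**Lemma 3.1 (Gaussian surrogate).** *Assume (F). There is a universal constant $c$ such that, for every mechanism and every imputer,*
$$\mathbb E\big(\tilde f(\widetilde X)-f_s(z)\big)^2\le cL^2\big(\sqrt\omega+d^{-1/2}+e\big).$$

**Lemma 3.2 (Self-masking spreads the uncertainty).** *Under (M), every law of $X$ on $[-1,1]^d$ satisfies $\omega\le5(\delta d)^{-1/2}$.*

The proofs are in Appendices A.1 and A.2. Taking $(z,s)=(\mu,\sigma)$ gives our first theorem.

**Theorem 3.3 (Form of the Bayes predictor).** *Under (M) and (F), there is a universal constant $c$ such that*
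$$\mathbb E\big(\tilde f(\widetilde X)-f_\sigma(\mu)\big)^2\le cL^2(\delta d)^{-1/4}.$$

The map $(z,s)\mapsto f_s(z)$ depends on neither the covariate law nor the mechanism. It is Lipschitz whenever $f$ is. It equals $f$ at $s=0$, as complete rows require, so there is no conflict with Proposition 4.2 of Le Morvan et al. [2021]. When $\sigma$ is nearly constant across rows, Lemma 3.1 allows a constant $s$. A continuous function of $\mu$ alone is then nearly optimal, in line with their experiments.

Chaining the oracles $f$ and $\mu$ amounts to setting $s=0$, and its error does not vanish. For the Gaussian kernel above, a direct computation gives $f_\sigma(\mu)\approx\exp(-\sigma^2/2\ell^2)f(\mu)$ in mean square as $d\to\infty$. The missing correction is a shrinkage.

Two ideas drive the proof. The first is that a random function cannot distinguish a well-spread distribution from a Gaussian one. For linear projections this goes back to Sudakov [1978] and Diaconis and Freedman [1984], and Reeves [2017] gives entropy bounds using two independent copies.

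The second is that a dominant direction of uncertainty would make one more observed entry very informative. This is the pinning lemma of Montanari [2008] and Raghavendra and Tan [2012]. Its usual form reveals a random number of extra coordinates. Here the fluctuations of the mask already do this, so the conclusion holds for the given mechanism.

Neither assumption can simply be dropped. If $X=\pm(1,\dots,1)$ and whole rows go missing, the conclusion fails for $f(x)=\cos(\beta^\top x/\sqrt d)$. With independent uniform covariates under MCAR, it fails for the fixed function $f(x)=x_1^2$.

## 4 Finite-sample analysis of impute-then-regress procedures

### 4.1 Regressing on imputed data

Theorem 3.3 suggests treating an imputed row as a noisy input. We use the following working likelihood $q_f(\cdot\mid z,s)$:

- for bounded $f$, the density of $f(z+sG)+\tau\xi$;
- for Gaussian $f$, the density of $\mathcal N\big(f_s(z),v(z,s)\big)$, where $v(z,s)=\tau^2+\mathbb E\big(f(z+sG)-f_s(z)\big)^2$ is averaged over both $f$ and $G$.

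Given imputed training data $(z_i,s_i,Y_i)_{i\le n}$, the regression step returns the working posterior mean
$$\hat g_n(z,s)=\frac{\mathbb E_f\big[f_s(z)\prod_{i\le n}q_f(Y_i\mid z_i,s_i)\big]}{\mathbb E_f\big[\prod_{i\le n}q_f(Y_i\mid z_i,s_i)\big]} .\tag{1}$$
This learner is not given the mask, the covariate law or the mechanism. Its predictions are unchanged if all imputed inputs are rotated together.

For a Gaussian prior with kernel $K$, (1) is kernel ridge regression with kernel $\mathbb E\,K(z+sG,z'+s'G')$ and ridge $v(z_i,s_i)$ on sample $i$. For the linear prior it is weighted ridge regression. Related kernels and distances have been used for uncertain or missing inputs [Girard et al., 2003, Eirola et al., 2013, Śmieja et al., 2019].

### 4.2 Conditional imputation is optimal at all sample sizes

**Theorem 4.1 (Finite-sample optimality).** *Assume (M) and (F), with $f$ bounded or Gaussian. Fix an imputer with error $e$, and set*
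$$\varepsilon=(\delta d)^{-1/4}\log d+e .$$

*(a) For every $n\ge1$,*
$$\frac1n\sum_{i=0}^{n-1}\big(\mathcal R(\hat g_i)-\mathcal R^{\rm opt}_i\big)\le C\varepsilon .$$

*(b) For all $n,k\ge1$, the average of $\hat g_n,\dots,\hat g_{n+k-1}$ has risk at most $\mathcal R^{\rm opt}_n+C(1+n/k)\varepsilon$.*

*(c) If $f$ is Gaussian, then $\mathcal R(\hat g_n)\le\mathcal R^{\rm opt}_n+C\sqrt\varepsilon$ for every $n$.*

The proof is in Appendix A.4. Every term of the sum in (a) is nonnegative, and no relation between $n$ and $d$ is required. With the conditional imputer, $e=0$. Part (b) then says that in high dimension, with one percent more samples, the two-step procedure matches every competitor up to a vanishing error. With any other fixed imputer, the theorem turns imputation accuracy into a guarantee for all these prediction tasks at once.

The difficulty is that the working model is wrong, and its errors accumulate: for large $n$ it can be far from the true law of the sample. However, the relative entropy between the two grows by at most $C\varepsilon$ per row. By the chain rule, this controls the average gap between the two predictive distributions, a device we take from Yang and Barron [1999]. The optimal learning curve never has to be computed.

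**Note on feature encodings.** Theorems 3.3 and 4.1 also hold when each $X_j$ lies in the unit ball of $\mathbb R^p$ and is masked as a block, with constants independent of $p$. One takes $G\sim\mathcal N(0,I_{dp}/p)$ and reads products of entries as inner products. This covers one-hot encodings, and hence kernels of the Hamming distance, which do single out the original variables. The imputation is then the vector of conditional class probabilities of each missing cell.

### 4.3 Other imputations come at a price

Could a different imputation do as well? For kernel methods, a linear response already rules this out. Call a random vector $W$ *$B$-sub-Gaussian* if $\mathbb E\exp((u^\top W)^2/B^2)\le2$ whenever $|u|=1$.

**Proposition 4.2 (Necessity of the conditional mean).** *Let $f(x)=\beta^\top x/\sqrt d$ with $\beta$ standard Gaussian. Assume MCAR with rate $\rho$, and $\operatorname{Cov}X\succeq bI$ with $b>0$. Let $z\in[-1,1]^d$ be an imputation, possibly randomized, that keeps the observed entries. Assume that $X$ and $z$ are $B$-sub-Gaussian.*

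*Let $\hat g$ be kernel ridge regression on $n$ imputed rows, with a positive semidefinite kernel $\kappa(\langle z,z'\rangle)$, $\kappa\in\mathcal C^2[-1,1]$. Suppose the ridges added to the diagonal of the kernel matrix are at least $\lambda>0$ and depend only on the incomplete covariates. Then*
$$\mathcal R(\hat g)-\mathcal R^{\rm opt}_n\ \ge\ \frac{\rho^2b^2}{4B^2}\,\mathbb E\|z-\mu\|^2-(1+\tau^2)\frac dn-C'\,\frac{n(n+d)}{d^3},$$
*where $C'$ depends only on $B$, $\lambda$, $\tau$ and $\sup|\kappa''|$.*

The proof is in Appendix A.5. The last two terms vanish for $d\ll n\ll d^{3/2}$. In that range, such a kernel method can be optimal only if $\mathbb E\|z-\mu\|^2\to0$, and its loss is at least proportional to this error.

Mean imputation thus pays for the correlations it ignores. A random draw from the true conditional law pays in proportion to $\mathbb E\sigma^2$. The assumptions exclude the highly redundant designs in which Ayme et al. [2023] show that naive imputation suffices.

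## 5 Is joint optimization needed?

So far the imputer was given. When it must be learned, a joint procedure can use the labels to improve it. We now bound this advantage.

Let $X_1,\dots,X_N\in[-1,1]^d$ be exchangeable. For instance, they may be i.i.d. from an unknown law drawn from an arbitrary prior. Entries are MCAR with rate $\rho$, and $\mathcal G$ is the σ-field generated by the $N$ incomplete rows. The *label-free imputer* is
$$z_i=\mathbb E[X_i\mid\mathcal G],\qquad s_i^2=\mathbb E\big[\|X_i-z_i\|^2\mid\mathcal G\big].$$
Row $N$ is the test row. With $i$ labels, the two-step prediction is $\hat g_i(z_N,s_N)$, from (1). The best joint procedure with the same data has risk
$$\mathcal R^{\rm joint}_i=\mathbb E\big(Y_N-\mathbb E[Y_N\mid\mathcal G,Y_1,\dots,Y_i]\big)^2 .$$

**Theorem 5.1 (Separation of imputation and regression).** *Assume (F), with $f$ bounded or Gaussian. For every exchangeable law of the rows and every $1\le n\le N/2$,*
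$$\int_0^1\frac1n\sum_{i=0}^{n-1}\big(\mathcal R(\hat g_i)-\mathcal R^{\rm joint}_i\big)\,d\rho\ \le\ C\Big(d^{-1/4}\log d+\frac nN\log\frac Nn\Big).$$

The proof is in Appendix A.6. The integrand is nonnegative, so it is small for most rates.

To read the result in terms of sample size, fix $\alpha\in(0,1)$ and take $N\ge Cn\,\alpha^{-1}\log(2/\alpha)$. Any procedure trained on $n$ labelled rows has risk at least $\mathcal R^{\rm joint}_n$. Apply the theorem with $2n$ in place of $n$. On average over $\rho$, the mean of $\hat g_n,\dots,\hat g_{2n-1}$ exceeds this risk by at most $\alpha+Cd^{-1/4}\log d$. The factor $N/n$ depends on neither the dimension nor the complexity of the covariate law.

The proof gives the joint procedure a rounded copy of the *complete* labelled rows. This information has entropy of order $nd$, up to a logarithm. By exchangeability, its benefit is shared among at least $Nd/2$ other cells, so it barely improves the imputation of any one of them. This accounting is the area theorem of coding theory [Ashikhmin et al., 2004].

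## 6 Conclusion

For a regression function with no preferred direction in high dimension, a good imputation is an accurate conditional mean, together with one number that measures its uncertainty. The mask, multiple draws and joint training can then improve the learning curve only slightly. Mean squared error is the criterion that matters for the imputer.

These are average-case and statistical statements. They do not cover responses driven by a few given variables, and posterior means may be expensive to compute. We do not claim that the exponent $1/4$ is sharp. It remains open whether Theorem 5.1 holds at each fixed rate, and how much labels help when an MNAR mechanism is unknown.

# Supplementary materials

## A Proofs

In A.1 and in Lemma A.1, we condition on a general σ-field $\mathcal F$ such that $(X,\mathcal F)$ is independent of $(f,\xi)$. The quantities $\mu,\sigma,X',\omega,e$ are then defined with $\mathcal F$ in place of $\widetilde X$, and $(z,s)$ is $\mathcal F$-measurable. We set
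$$\eta=\sqrt\omega+d^{-1/2},\qquad Z=\mu+\sigma G,\qquad Z'=\mu+\sigma G'.$$
We will use the identity
$$2(a-b)(a'-b')=(a-b')^2+(a'-b)^2-(a-a')^2-(b-b')^2.\tag{2}$$

### A.1 Proof of Lemma 3.1

By isotropy, $\gamma(x,x')$ depends only on the $2\times2$ Gram matrix $\Gamma$ of $(x,x')$ for $\langle\cdot,\cdot\rangle$. Let $\gamma_0$ be its value at
$$\Gamma_0=\begin{pmatrix}\|\mu\|^2+\sigma^2&\|\mu\|^2\\ \|\mu\|^2&\|\mu\|^2+\sigma^2\end{pmatrix}.$$

**Step 1: $|\gamma(x,x')-\gamma_0|\le10L^2\|\Gamma-\Gamma_0\|_{\rm op}$.** Identify a fixed plane of $(\mathbb R^d,\|\cdot\|)$ isometrically with $\mathbb R^2$. The columns of $A=\Gamma^{1/2}$ and of $A_0=\Gamma_0^{1/2}$ have Gram matrices $\Gamma$ and $\Gamma_0$.

Let $t=\|A-A_0\|_{\rm op}$, and let $u$ be a unit eigenvector of $A-A_0$ with eigenvalue $\pm t$. We have $\Gamma-\Gamma_0=A(A-A_0)+(A-A_0)A_0$, with $A\succeq0$ and $A_0\succeq\sigma I$. Hence
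$$\|\Gamma-\Gamma_0\|_{\rm op}\ge t\,u^\top(A+A_0)u\ge t\max(t,\sigma).$$
Corresponding columns of $A$ and $A_0$ are at distance at most $t$. The triangle inequality in $L^2$ then gives $|\sqrt\gamma-\sqrt{\gamma_0}|\le2Lt$. The two columns of $A_0$ are at distance $\sqrt2\sigma$, so $\sqrt{\gamma_0}\le\sqrt2L\sigma$. Therefore $|\gamma-\gamma_0|\le2Lt(2\sqrt2L\sigma+2Lt)$, which proves the claim.

**Step 2: the Gram matrices of $(X,X')$, $(X,Z)$ and $(Z,Z')$ are close to $\Gamma_0$.** Given $\mathcal F$, each has mean $\Gamma_0$. We bound the second moments of the deviations, using $\|\mu\|^2+\sigma^2\le1$.

- For $\|X\|^2$ and $\langle X,X'\rangle$, they are at most $\omega$ by definition.
- For $\|Z\|^2$ and $\langle Z,Z'\rangle$, the conditional variances are $(4\sigma^2\|\mu\|^2+2\sigma^4)/d$ and $(2\sigma^2\|\mu\|^2+\sigma^4)/d$. Both are at most $2/d$.
- We have $\langle X,Z\rangle-\|\mu\|^2=\langle X-\mu,\mu\rangle+\sigma\langle X,G\rangle$. The first term is the mean of $\langle X,X'\rangle-\|\mu\|^2$ given $(\mathcal F,X)$. The second moment of the sum is thus at most $\omega+1/d$.

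With Step 1, for each of the three pairs $(U,U')$,
$$\mathbb E\,|\gamma(U,U')-\gamma_0|\le cL^2\eta .\tag{3}$$

**Step 3.** Let $a=\mathbb E[f(X)\mid\mathcal F,f]-f_\sigma(\mu)$. By conditional independence, (2) and (3),
$$\mathbb Ea^2=\mathbb E\big[(f(X)-f(Z))(f(X')-f(Z'))\big]=\mathbb E\Big[\gamma(X,Z)-\tfrac12\gamma(X,X')-\tfrac12\gamma(Z,Z')\Big]\le2cL^2\eta .$$
By Jensen's inequality,
$$\mathbb E\big(f_\sigma(\mu)-f_s(z)\big)^2\le\mathbb E\,\gamma(\mu+\sigma G,z+sG)\le L^2e.\tag{4}$$
These two bounds prove the lemma. The normalization of $\mathbb Ef(0)^2$ was not used. ∎

### A.2 Proof of Lemma 3.2

Fix a version $\mu(\cdot)$ of the conditional mean that is defined everywhere, with values in $[-1,1]^d$. Write $\pi_j=\pi_j(X_j)$ and $w_j=(1-M_j)/(1-\pi_j)$. Each $w_j$ is a function of $\widetilde X$. Given $X$, the $w_j$ are independent, with mean $1$ and variance at most $1/\delta$. Let $\widetilde X^{+j}$ be $\widetilde X$ with entry $j$ revealed.

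**Step 1: one more entry changes little.** The law of $(X,\widetilde X^{+j})$ has density $w_j$ with respect to the law of $(X,\widetilde X)$. This density depends only on the second component, so $\mathbb E[X\mid\widetilde X^{+j}]=\mu(\widetilde X^{+j})$.

The pair $(\widetilde X,X_j)$ carries the same information as $(\widetilde X^{+j},M_j)$, and $M_j$ is independent of $X$ given $\widetilde X^{+j}$. Hence
$$\mathbb E[X\mid\widetilde X,X_j]=\mu(\widetilde X^{+j}).$$
Let $\bar w=\frac1d\sum_jw_j$. Pythagoras' theorem and the change of measure give
$$J:=\frac1d\sum_j\mathbb E\|\mu(\widetilde X^{+j})-\mu\|^2=\mathbb E\big[(\bar w-1)\|\mu\|^2\big]=\mathbb E\big[(\bar w-1)(\|\mu\|^2-\tfrac12)\big]\le\frac1{2\sqrt{\delta d}} .$$

**Step 2: the conditional covariance.** Let $\Sigma=\operatorname{Cov}(X\mid\widetilde X)$. Then $\Sigma_{ij}=\operatorname{Cov}(\mu_i(\widetilde X^{+j}),X_j\mid\widetilde X)$. By Cauchy–Schwarz,
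$$\Sigma_{ij}^2\le\mathbb E\big[(\mu_i(\widetilde X^{+j})-\mu_i)^2\mid\widetilde X\big].$$
Summing over $i$ and $j$ gives $\mathbb E\operatorname{tr}\Sigma^2\le d^2J$.

**Step 3: the norm.** The statistic $\frac1d\sum_jw_jX_j^2$ is a function of $\widetilde X$. It estimates $\|X\|^2$ with mean squared error at most $1/(\delta d)$. Thus $\mathbb E\operatorname{Var}(\|X\|^2\mid\widetilde X)\le1/(\delta d)$.

**Step 4: the direction of $\mu$.** Let $b_j=X_j\,\mu_j(\widetilde X^{-j})$, where $\widetilde X^{-j}$ is $\widetilde X$ with entry $j$ hidden. Then $|b_j|\le1$, and $b_j$ does not depend on $M_j$. Put $\zeta_j=1-w_j$, which equals $1$ on missing entries.

The difference $X^\top\mu-\sum_j\zeta_jb_j$ only has terms indexed by observed entries, and it is a function of $\widetilde X$. Hence
$$\mathbb E\,\mu^\top\Sigma\mu\le\mathbb E\Big(\sum_j\zeta_jb_j\Big)^2 .$$
The diagonal terms sum to at most $d/\delta$.

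For $i\ne j$, let $D_jb_i$ be the value of $b_i$ at $M_j=1$ minus its value at $M_j=0$. It depends on neither $M_i$ nor $M_j$. Integrating these two variables gives $\mathbb E[\zeta_i\zeta_jb_ib_j]=\mathbb E[\pi_i\pi_j\,D_jb_i\,D_ib_j]$. By $2xy\le x^2+y^2$, the off-diagonal terms sum to at most
$$\sum_{i\ne j}\mathbb E\big[M_iM_j(D_jb_i)^2\big]\le\sum_{i,j}\mathbb E\big(\mu_i(\widetilde X^{+j})-\mu_i\big)^2=d^2J .$$

**Conclusion.** We have $d^2\operatorname{Var}(\langle X,X'\rangle\mid\widetilde X)=\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu$. Therefore $\omega\le3J+3/(\delta d)$, which is at most $5(\delta d)^{-1/2}$ when $\delta d\ge1$. Otherwise the bound follows from $\omega\le2$. ∎

### A.3 Two lemmas on the working model

**Lemma A.1 (One row).** *Assume (F), with $f$ bounded or Gaussian. Let $p_f$ be the density of $Y$ given $(\mathcal F,f)$. Then*
$$\mathbb E\,\mathrm{KL}\big(p_f\,\|\,q_f(\cdot\mid z,s)\big)\le C(\eta\log d+e).$$

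*Proof.* Write $\varphi_v$ for the density of $\mathcal N(0,v)$.

**Bounded case.** For fixed $y$, the random function $x\mapsto\varphi_{\tau^2}(y-f(x))$ is isotropic. Its Lipschitz constant in (F) is at most $L\psi(y)$, where $\psi(y)=\sup_{|u|\le1}|\varphi'_{\tau^2}(y-u)|$. Lemma 3.1 applied to it gives
$$\mathbb E\big(p_f(y)-q_f(y\mid z,s)\big)^2\le cL^2\psi(y)^2(\eta+e).$$
Moreover $\mathrm{KL}(p\|q)\le\int(p-q)^2/q$, and $q_f(y\mid z,s)\ge\varphi_{\tau^2}(|y|+1)$. The function $\psi(y)^2/\varphi_{\tau^2}(|y|+1)$ is integrable, which proves the bound.

**Gaussian case with $(z,s)=(\mu,\sigma)$.** Here $v=v(\mu,\sigma)=\tau^2+\frac12\mathbb E[\gamma(Z,Z')\mid\mathcal F]$. With independent noise $\xi'$, set
$$U=Y-f_\sigma(\mu),\qquad U'=f(X')+\tau\xi'-f_\sigma(\mu).$$
Given $(\mathcal F,X,X')$, this pair is centered Gaussian, with a covariance matrix $(c_{ab})\succeq\tau^2I$. Write $\bar\gamma(x)=\mathbb E_G\gamma(x,Z)$. By (2),
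$$c_{11}=\tau^2+\bar\gamma(X)-(v-\tau^2),\qquad c_{12}=\tfrac12\big(\bar\gamma(X)+\bar\gamma(X')-\gamma(X,X')\big)-(v-\tau^2),$$
and $c_{22}$ is $c_{11}$ with $X'$ in place of $X$. Let $\theta=|c_{11}-v|+|c_{22}-v|+|c_{12}|$. Then $\theta\le C$, and $\mathbb E\theta\le C\eta$ by (3).

Given $(\mathcal F,X,X',U)$, the law of $U'$ is $\mathcal N(tU,v')$, with $t=c_{12}/c_{11}$ and $v'=c_{22}-tc_{12}\ge\tau^2$. Since $|t|+|v'-v|\le C\theta$, its density at the point $U$ is at most $\varphi_v(U)+C\theta(1+|U|)$.

Now $p_f(Y)=\mathbb E_{X'}\varphi_{\tau^2}(Y-f(X'))$, and $X'$ is independent of $(X,U)$ given $\mathcal F$. With $\bar\theta=\mathbb E[\theta\mid\mathcal F,X]$, this yields
$$\mathbb E[p_f(Y)\mid\mathcal F,X,U]\le\varphi_v(U)+C\bar\theta(1+|U|).$$
By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}=\mathbb E\log\frac{p_f(Y)}{\varphi_v(U)}\le\mathbb E\log\Big(1+C\bar\theta(1+|U|)\exp(U^2/2v)\Big).$$
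Write $U=\sqrt{c_{11}}\,\nu$, where $\nu$ is standard Gaussian and independent of $(\mathcal F,X)$. Since $|c_{11}-v|\le\bar\theta$, we have $U^2/2v\le\nu^2/2+C\bar\theta\nu^2$. Hence
$$\mathbb E\,\mathrm{KL}\le C\eta+\mathbb E\log\Big(1+C\bar\theta(1+|\nu|)\exp(\nu^2/2)\Big).$$
On $|\nu|\le T$, the inequality $\log(1+x)\le x$ bounds the contribution by $C\eta(1+T)^2$. On $|\nu|>T$, the logarithm is at most $C(1+\nu^2)$, and the contribution is at most $C\exp(-T^2/4)$. Taking $T^2=4\log d$ gives $C\eta\log d$.

**Gaussian case with a general imputer.** Let $\tilde v=v(z,s)$ and $D=f_\sigma(\mu)-f_s(z)$. Both $v$ and $\tilde v$ lie in $[\tau^2,\tau^2+L^2]$. The quantity $\sqrt{v(z,s)-\tau^2}$ is the $L^2$ norm of $f(z+sG)$ after centering in $G$. The triangle inequality and the second inequality in (4) therefore give
$$\mathbb E(v-\tilde v)^2\le Ce.\tag{5}$$
Changing the imputer adds to the expected relative entropy the amount
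$$\frac12\,\mathbb E\Big[\log\frac{\tilde v}v+\frac v{\tilde v}-1\Big]+\frac12\,\mathbb E\Big[(c_{11}-v)\Big(\frac1{\tilde v}-\frac1v\Big)\Big]+\mathbb E\,\frac{2aD+D^2}{2\tilde v},$$
where $a=\mathbb E[U\mid\mathcal F,f]$ is the variable of A.1. The first term is at most $Ce$ by (5). The second is at most $C\eta$. The third is at most $C(\eta+e)$ by Step 3 of A.1. ∎

Set $V=\tau^2+(1+\sqrt2L)^2$, and write $Y_{<i}=(Y_1,\dots,Y_{i-1})$.

**Lemma A.2 (Many rows).** *Let $\mathcal G$ be a σ-field such that $(\mathcal G,X_1,\dots,X_n)$ is independent of $f$ and of the noise. Let the $(z_i,s_i)$ be $\mathcal G$-measurable. Let $P_f$ be the law of $(Y_1,\dots,Y_n)$ given $(\mathcal G,f)$, and let $Q_f=\bigotimes_iq_f(\cdot\mid z_i,s_i)$. Then*
$$\sum_{i=1}^n\Big[\mathbb E\big(Y_i-\hat g_{i-1}(z_i,s_i)\big)^2-\mathbb E\big(Y_i-\mathbb E[Y_i\mid\mathcal G,Y_{<i}]\big)^2\Big]\le2V\,\mathbb E\,\mathrm{KL}(P_f\|Q_f).$$

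*Proof.* Work given $\mathcal G$. Let $P=\mathbb E_fP_f$ and $Q=\mathbb E_fQ_f$, so that $P$ is the true law of the labels. Let $P_i$ and $Q_i$ be the corresponding laws of $Y_i$ given $Y_{<i}$. By the chain rule and convexity,
$$\sum_i\mathbb E_P\,\mathrm{KL}(P_i\|Q_i)=\mathrm{KL}(P\|Q)\le\mathbb E_f\,\mathrm{KL}(P_f\|Q_f).$$

The mean of $Q_i$ is $\hat g_{i-1}(z_i,s_i)$. Its centered log-moment generating function at $t$ is at most $Vt^2/2$. In the bounded case this follows from Hoeffding's lemma, since $Q_i$ is the law of a variable in $[-1,1]$ plus independent $\mathcal N(0,\tau^2)$ noise. In the Gaussian case, $Q_i$ is Gaussian with variance at most $\tau^2+\mathbb E_{f,G}f(z_i+s_iG)^2\le V$.

Let $\Delta_i$ be the difference between the means of $P_i$ and $Q_i$. The Donsker–Varadhan inequality gives $t\Delta_i-Vt^2/2\le\mathrm{KL}(P_i\|Q_i)$ for all $t$. Hence $\Delta_i^2\le2V\,\mathrm{KL}(P_i\|Q_i)$. By Pythagoras' theorem, the $i$-th bracket in the statement equals $\mathbb E\Delta_i^2$. ∎

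### A.4 Proof of Theorem 4.1

**(a)** Let $\mathcal G$ be generated by $\widetilde X_1,\dots,\widetilde X_n$. The rows are independent, so $P_f$ is a product measure. Lemmas 3.2 and A.1 give $\mathbb E\,\mathrm{KL}(P_f\|Q_f)\le Cn\varepsilon$. The $i$-th bracket in Lemma A.2 is $\mathcal R(\hat g_{i-1})-\mathcal R^{\rm opt}_{i-1}$, which proves (a).

**(b)** Apply (a) with $n+k$, and drop the first $n$ terms, which are nonnegative:
$$\frac1k\sum_{i=n}^{n+k-1}\big(\mathcal R(\hat g_i)-\mathcal R^{\rm opt}_i\big)\le C(1+n/k)\varepsilon .\tag{6}$$
The risk is convex and $\mathcal R_i^{\rm opt}$ is nonincreasing in $i$, so (b) follows.

**(c)** We show that $\mathcal R(\hat g_n)$ varies slowly with $n$. Take $n+1$ rows, with label vector $\mathbf Y$. Let $A$ be the covariance matrix of the labels in the working model. Then $A\succeq\tau^2I$ and $A_{ii}\le V$. Put $H=A^{-1}$ and $T=\operatorname{diag}(1/H_{ii})H$.

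By Gaussian conditioning, $(T\mathbf Y)_i$ is the error of (1) on row $i$ when trained on the other rows. The corresponding working variance is $1/H_{ii}\le V$. Hence $\|T\|_{\rm op}\le V/\tau^2$, and by exchangeability
$$\mathcal R(\hat g_n)=\frac{\mathbb E|T\mathbf Y|^2}{n+1}\le C.$$
We may therefore assume $\varepsilon\le1$. Define $S_n=\mathbb E[1/H_{11}]=\mathbb E\operatorname{tr}(TAT^\top)/(n+1)$.

*The risk is close to $S_n$.* Write $Y_i=g_i+a_i+u_i$, with $g_i=f_{s_i}(z_i)$ and $u_i=Y_i-\tilde f(\widetilde X_i)$. Lemmas 3.1 and 3.2 give $\mathbb Ea_i^2\le C\varepsilon$.

Given the incomplete rows, the $u_i$ are uncorrelated with each other and with $g$. Their variances are $v_i'=\tau^2+\frac12\mathbb E[\gamma(X_i,X_i')\mid\widetilde X_i]$. Thus $g+u$ has covariance $A+\operatorname{diag}(v_i'-v(z_i,s_i))$. By (3) and (5), $\mathbb E|v_i'-v(z_i,s_i)|\le C\sqrt\varepsilon$. Since $T$ is bounded,
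$$|\mathcal R(\hat g_n)-S_n|\le C\sqrt\varepsilon\qquad\text{for all }n.$$

*The sequence $S_n$ varies slowly.* Deleting a row $j\ne1$ replaces $H_{11}$ by $H_{11}-H_{1j}^2/H_{jj}$. All working variances are at most $V$, so $1/H_{11}$ increases by at most $V^3H_{1j}^2$. Since $\sum_jH_{1j}^2\le\tau^{-4}$, averaging over $j$ gives $0\le S_{n-1}-S_n\le C/n$.

Now take $k=\lceil\sqrt\varepsilon(n+1)\rceil$. By (6), some $i\in[n,n+k-1]$ satisfies $\mathcal R(\hat g_i)\le\mathcal R^{\rm opt}_n+C\sqrt\varepsilon$. For this $i$ we have $S_n-S_i\le C(k-1)/(n+1)\le C\sqrt\varepsilon$. Therefore $\mathcal R(\hat g_n)\le\mathcal R(\hat g_i)+C\sqrt\varepsilon$, which proves (c). ∎

### A.5 Proof of Proposition 4.2

Here the Bayes predictor is $\beta^\top\mu/\sqrt d$. All distances below are taken in $L^2$ for a single row.

**Step 1: $\operatorname{Cov}\mu\succeq(\rho b^2/2)I$.** Let $|u|=1$ and $t=\operatorname{Var}(u^\top X)\ge b$. The variable
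$$W=\rho^{-1}\sum_j(1-M_j)u_j(X_j-\mathbb EX_j)$$
is a centered function of $\widetilde X$. It satisfies $\operatorname{Cov}(W,u^\top\mu)=\operatorname{Cov}(W,u^\top X)=t$ and $\mathbb EW^2\le t+1/\rho$. By Cauchy–Schwarz and $b\le1$,
$$\operatorname{Var}(u^\top\mu)\ge\frac{t^2}{t+1/\rho}\ge\frac{\rho b^2}2 .$$

**Step 2: no affine map repairs the imputation.** Let $\mathcal U=\operatorname{span}(1,\mu_1,\dots,\mu_d)$ and $\mathcal V=\operatorname{span}(1,z_1,\dots,z_d)$.

Each $h\in\mathcal U$ is the conditional expectation of an affine function of $X$ given the observed entries. Its second moment given the pattern increases with the observed set. Thus $\mathbb E[M_jh^2]\le(1-\rho)\mathbb Eh^2$. The variable $z_j-\mu_j$ vanishes when $M_j=0$. By Cauchy–Schwarz, its projection on $\mathcal U$ carries at most a fraction $1-\rho$ of its squared norm. Therefore
$$\operatorname{dist}^2(z_j,\mathcal U)=\operatorname{dist}^2(z_j-\mu_j,\mathcal U)\ge\rho\,\mathbb E(z_j-\mu_j)^2 .$$

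Let $\Pi_\mu$ and $\Pi_z$ be the orthogonal projections on the spans of the centered $\mu_j$ and of the centered $z_j$. By Step 1, $\operatorname{tr}\Pi_\mu=d\ge\operatorname{tr}\Pi_z$. Step 1 and $\operatorname{Cov}z\preceq B^2I$ give, respectively,
$$\sum_j\operatorname{dist}^2(\mu_j,\mathcal V)\ge\frac{\rho b^2}2\operatorname{tr}(\Pi_\mu-\Pi_\mu\Pi_z),\qquad \sum_j\operatorname{dist}^2(z_j,\mathcal U)\le B^2\operatorname{tr}(\Pi_z-\Pi_\mu\Pi_z).$$
Combining these inequalities,
$$\mathbb E_\beta\operatorname{dist}^2\big(\beta^\top\mu/\sqrt d,\mathcal V\big)=\frac1d\sum_j\operatorname{dist}^2(\mu_j,\mathcal V)\ge\frac{\rho^2b^2}{2B^2}\,\mathbb E\|z-\mu\|^2 .\tag{7}$$

**Step 3: the kernel predictor is nearly affine.** This is a linearization in the spirit of El Karoui [2010]. Write $\hat g(z)=k(z)^\top A^{-1}\mathbf Y$, where $A\succeq\lambda I$ and
$$k_i(z)=\kappa(0)+\kappa'(0)\langle z,z_i\rangle+r_i,\qquad |r_i|\le C'\langle z,z_i\rangle^2 .$$
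Then $\hat g$ is an affine function of the test input $z$, plus the remainder $r^\top A^{-1}\mathbf Y$.

Sub-Gaussianity gives $\mathbb E\langle z,z_i\rangle^8\le C'd^{-4}$, so $\mathbb E|r|^4\le C'n^2d^{-4}$. The complete $n\times d$ design $\mathbf X$ has independent $B$-sub-Gaussian rows, so the standard net bound gives $\mathbb E\|\mathbf X\|_{\rm op}^4\le C'(n+d)^2$.

Given all covariates, masks and imputations, $\mathbf Y\sim\mathcal N(0,\mathbf X\mathbf X^\top/d+\tau^2I)$. By Cauchy–Schwarz, the remainder has second moment at most
$$\lambda^{-2}\,\mathbb E\big[|r|^2(\|\mathbf X\|^2_{\rm op}/d+\tau^2)\big]\le C'n(n+d)/d^3 .$$
Given $\beta$ and the training set, the affine part belongs to $\mathcal V$. Using (7) and $(x+y)^2\ge x^2/2-y^2$,
$$\mathcal R(\hat g)-\mathcal R^\star\ge\frac{\rho^2b^2}{4B^2}\,\mathbb E\|z-\mu\|^2-C'\frac{n(n+d)}{d^3}.$$

**Step 4: the optimal risk.** Let $S=\mathbb E\mu\mu^\top$, which is invertible by Step 1. Given $\beta$, the vector $S^{-1}\frac1n\sum_i\mu(\widetilde X_i)Y_i$ is an unbiased estimator of $\beta/\sqrt d$. Used as a linear predictor on $\mu$, it has excess risk at most $\frac1n\mathbb E[Y^2\mu^\top S^{-1}\mu]$. Since $\mathbb E[Y^2\mid X,M]\le1+\tau^2$, we obtain $\mathcal R_n^{\rm opt}-\mathcal R^\star\le(1+\tau^2)d/n$. ∎

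### A.6 Proof of Theorem 5.1

By exchangeability, predicting row $N$ from $i-1$ labels has the same risk as predicting row $i$, for both procedures. By Lemma A.2, it suffices to bound $\int_0^1\mathbb E\,\mathrm{KL}(P_f\|Q_f)\,d\rho$. The measure $P_f$ is no longer a product.

Let $k=\lceil\sqrt{N/n}\,\rceil$, so that $k^{-2}\le n/N$ and $\log k\le\log(N/n)$. Split $[-1,1]$ into $k$ equal intervals. Let $\bar X_i$ be $X_i$ with each entry replaced by the midpoint of its interval, so that $\|X_i-\bar X_i\|\le1/k$.

Let $\mathcal F_i$ be generated by $\mathcal G$ and $\bar X_{<i}$. Let $p_{f,i}$ be the density of $Y_i$ given $(\mathcal F_i,f)$. The chain rule and convexity give
$$\mathbb E\,\mathrm{KL}(P_f\|Q_f)\le\sum_{i=1}^nI(Y_i;Y_{<i}\mid\mathcal F_i,f)+\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(p_{f,i}\,\|\,q_f(\cdot\mid z_i,s_i)\big).\tag{8}$$

**Step 1: labels add little to the rounded rows.** In this step, mutual informations and differential entropies $h$ are conditional on $(\mathcal G,f)$. By the chain rule, in which the discrete entropies of the $\bar X_i$ cancel,
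$$\sum_iI(Y_i;Y_{<i}\mid\bar X_{<i})\le\sum_iI(Y_i,\bar X_i;Y_{<i}\mid\bar X_{<i})=\sum_ih(Y_i\mid\bar X_{\le i})-h(Y_{\le n}\mid\bar X_{\le n}).$$
We have $\mathbb E(Y_i-f(\bar X_i))^2\le\tau^2+L^2/k^2$. Hence $h(Y_i\mid\bar X_{\le i})$ is at most the entropy of a Gaussian with this variance. Conditioning on the complete rows gives $h(Y_{\le n}\mid\bar X_{\le n})\ge n\,h(\tau\xi)$. The first sum in (8) is therefore at most
$$\frac n2\log\Big(1+\frac{L^2}{\tau^2k^2}\Big)\le\frac{Cn^2}N .$$

**Step 2: reduction to the conditional means.** Given the information on the other rows, $X_i$ has some law on the cube, and its mask is still MCAR. Lemma 3.2 thus gives $\omega\le5(\rho d)^{-1/2}$ for row $i$, both for $\mathcal F_i$ and for $\mathcal G$.

Let $\mu_i$ and $\sigma_i^2$ now denote the conditional mean and residual variance of the row $X_i$ given $\mathcal F_i$. Then
$$\sigma_i^2-s_i^2=\big(\mathbb E[\|X_i\|^2\mid\mathcal F_i]-\mathbb E[\|X_i\|^2\mid\mathcal G]\big)-2\langle\mu_i-z_i,z_i\rangle-\|\mu_i-z_i\|^2 .$$
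The first bracket and $\langle\mu_i-z_i,z_i\rangle$ are the conditional means, given $\mathcal F_i$, of $\|X_i\|^2-\mathbb E[\|X_i\|^2\mid\mathcal G]$ and $\langle X_i-z_i,z_i\rangle$. As in Step 2 of A.1, each has second moment at most $5(\rho d)^{-1/2}$.

Since $(\sigma_i-s_i)^2\le|\sigma_i^2-s_i^2|$, Lemma A.1 with $\mathcal F=\mathcal F_i$ bounds the $i$-th term of the second sum in (8) by
$$C\big((\rho d)^{-1/4}\log d+\mathbb E\|\mu_i-z_i\|^2\big).$$

**Step 3: the rounded rows barely improve the imputation.** Let $\mathcal G^{lj}$ be generated by all cells of the incomplete table except cell $(l,j)$. The difference $\mu_{ij}-z_{ij}$ vanishes if cell $(i,j)$ is observed. Otherwise it equals
$$\mathbb E[X_{ij}\mid\mathcal G^{ij},\bar X_{<i}]-\mathbb E[X_{ij}\mid\mathcal G^{ij}].$$
Since $|X_{ij}|\le1$, Pinsker's inequality gives
$$\mathbb E\|\mu_i-z_i\|^2\le\frac2d\sum_jI(\bar X_{<i};X_{ij}\mid\mathcal G^{ij}).$$

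Let $\Psi(\rho)=I(\bar X_{<i};\mathcal G)$, which lies in $[0,nd\log k]$. It is the average of $I(\bar X_{<i};X_S)$ over the random set $S$ of observed cells. If each cell is given its own observation probability, this average is affine in each of them. Differentiating cell by cell,
$$\Psi'(\rho)=\sum_{l=1}^N\sum_jI(\bar X_{<i};X_{lj}\mid\mathcal G^{lj})\ge\frac N2\sum_jI(\bar X_{<i};X_{ij}\mid\mathcal G^{ij}).$$
The inequality holds because the rows $l\ge i$, of which there are at least $N/2$, contribute equally by exchangeability. Integrating,
$$\int_0^1\mathbb E\|\mu_i-z_i\|^2\,d\rho\le\frac4{Nd}\,\Psi(1)\le\frac{4n}N\log k .$$

Insert the three steps into (8), divide by $n$, and use $\int_0^1\rho^{-1/4}d\rho=4/3$. This proves the theorem. ∎
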